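# Majority Axioms in RLHF Beyond a Single Labeler: Sharp Thresholds under Disagreement and Uneven Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward modeling in Reinforcement Learning from Human Feedback (RLHF) generally violates the majority axioms of social choice theory. Xiao et al. (2025) showed that it is nevertheless Condorcet consistent and pairwise majority consistent when every pair of responses receives exactly one label. How far does this guarantee extend? We allow a fraction $\epsilon$ of the labels on a pair to dissent, and we allow label counts to differ across pairs by a factor $\kappa$. For every number $n$ of responses and every $\kappa$, we give explicit thresholds on $\epsilon$ below which both axioms hold, as does the stronger Smith criterion. Uniformly in $\kappa$, the Condorcet and Smith thresholds are asymptotically exact, and the pairwise majority threshold is asymptotically within a factor of two. Any fixed imbalance lowers the tolerable dissent for rankings from $1/n$ to order $1/n^2$. We then optimize over smooth convex losses whose slope vanishes at large margins. The best possible tolerance for rankings has order $\kappa^{-1}n^{-2\kappa/(\kappa+1)}$, and an explicit loss attains it without knowledge of $\kappa$.

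## 1 Introduction

Large language models are commonly aligned with human preferences through RLHF (Ouyang et al., 2022). Labelers compare responses to a prompt, and a reward is fitted to these comparisons under the Bradley–Terry (BT) model (Bradley and Terry, 1952). When labelers disagree, this fit decides whose judgment prevails, so it can be examined as a voting rule.

As a voting rule, it has known defects. A response that beats every rival by a majority may fail to receive the highest reward, which violates *Condorcet consistency*. A ranking supported by a majority on every pair may fail to be returned, which violates *pairwise majority consistency* (Noothigattu et al., 2020; Siththaranjan et al., 2024).

Xiao et al. (2025) proved that both axioms hold if each pair is labeled exactly once. Their hypothesis removes two features of preference data at the same time: disagreement within a pair, and unequal attention to different pairs. Their proof uses equal pair weights to reduce the fitted ranking to a count of wins. For general weights this reduction is unavailable, which leaves the following question:

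> *How much disagreement can reward modeling tolerate when pairs are sampled unevenly?*

In this work, we first extend their theorem to an explicit range of dissent levels $\epsilon$, for every imbalance factor $\kappa$. The original statement is the case $\epsilon=0$, $\kappa=1$. We also strengthen the conclusion: any set of responses that dominates its complement is ranked above it, whatever cycles occur inside the two parts.

Secondly, we show that this range is essentially the largest possible. Winners and rankings behave differently. For fixed $\kappa$, the winner survives dissent of order $1/n$. The ranking does so only when $\kappa-1=O(n^{-1/2})$.

Finally, we determine how much can be gained by replacing the logistic loss with another convex loss. For winners, the gain is asymptotically a factor of two. For rankings, it is polynomial in $n$, with an exponent that varies continuously with $\kappa$. The table lists the largest tolerable dissent. Its first row follows from the known connection with the Borda count, and the other rows are new.

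| Setting | Condorcet | Pairwise majority and Smith |
|---|---|---|
| BT loss, $\kappa=1$ | $1/n$ | $1/n$ |
| BT loss, fixed $\kappa>1$ | $\sim\dfrac{\kappa+1}{2\kappa^2n}$ | $\Theta(n^{-2})$ |
| Best admissible convex loss, fixed $\kappa$ | $\sim\dfrac{\kappa+1}{\kappa^2n}$ | $\Theta(n^{-2\kappa/(\kappa+1)})$ |

## 2 Preliminaries: RLHF and Loss-Based Aggregation

**Preference Data.** Fix a prompt with responses $1,\dots,n$, where $n\ge3$. Let $N_{ij}\ge0$ be the number of labels preferring $i$ to $j$, and write
$$w_{ij}=N_{ij}+N_{ji},\qquad \mathcal P(i\succ j)=N_{ij}/w_{ij}.$$
We allow real $N_{ij}$, so population objectives are included. Rational values become counts after rescaling. Individual preferences need not be transitive.

**Reward Modeling.** As in Xiao et al. (2025), each response has a free reward. For a loss $\ell$, the objective is
$$L(r)=\sum_{i\ne j}N_{ij}\,\ell(r_i-r_j),\qquad r\in\mathbb R^n. \tag{1}$$
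Standard RLHF uses the BT loss $\ell(d)=-\ln\sigma(d)$, where $\sigma(d)=1/(1+e^{-d})$.

**Definition 2.1 (Admissible Loss).** A loss is *admissible* if it is convex and continuously differentiable, and $g=-\ell'$ satisfies $g(0)>0$ and $g(d)\to0$ as $d\to+\infty$.

Thus $g$ is nonnegative and nonincreasing. The BT, probit, exponential and squared hinge losses are admissible.

**Reward Modeling as an Aggregation Rule.** The objective need not have a minimizer. For example, with one label per pair a Condorcet winner never loses, so its BT reward diverges. The following convention covers such cases.

**Definition 2.2 (Learned Ranking).** A *fitting sequence* is a sequence $r^{(t)}$ with $\nabla L(r^{(t)})\to0$. Reward modeling *ranks $i$ above $j$* if every fitting sequence has $r_i^{(t)}>r_j^{(t)}$ for all large $t$.

Fitting sequences always exist (Lemma A.1). A minimizer gives a constant fitting sequence. For the BT loss, every minimizing sequence is a fitting sequence, because $L$ is bounded below and has a Lipschitz gradient. All of our counterexamples have finite minimizers.

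## 3 Pairwise Majority Consistency and Condorcet Consistency under Disagreement

We replace the single-labeler hypothesis with a bound on the unevenness of sampling.

**Assumption 3.1 ($\kappa$-Balanced Data).** After a common rescaling, $1\le w_{ij}\le\kappa$ for all $i\ne j$.

Every dataset that covers all pairs satisfies this assumption for some $\kappa\ge1$. Throughout, we write
$$\eta=\kappa-1,\qquad \gamma=\frac{\kappa-1}{\kappa+1}.$$

**Definition 3.2 (Axioms with Dissent).** Let $0\le\epsilon<1/2$. A nonempty proper set $A$ of responses is *$\epsilon$-dominant* if $\mathcal P(a\succ b)\ge1-\epsilon$ for all $a\in A$ and $b\notin A$. We consider three properties.

1. **$\epsilon$-Condorcet Consistency:** if $\{c\}$ is $\epsilon$-dominant, then $c$ is ranked above every other response.
2. **$\epsilon$-Pairwise Majority Consistency:** if some ranking has $\mathcal P(i\succ j)\ge1-\epsilon$ whenever $i$ precedes $j$, then that ranking is returned.
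3. **$\epsilon$-Smith Consistency:** every member of an $\epsilon$-dominant set is ranked above every nonmember.

The *tolerances* $\tau_C^\ell$, $\tau_P^\ell$ and $\tau_S^\ell$ are the suprema of the $\epsilon$ for which the respective property holds on all $\kappa$-balanced data with $n$ responses, with $\sup\emptyset=0$. We omit $\ell$ for the BT loss.

The third property is a supermajority form of the criterion of Smith (1973). It implies the first by taking singletons, and the second by taking initial segments of the ranking.

### 3.1 How Much Disagreement Does RLHF Tolerate?

Define
$$\epsilon_C=\frac{\kappa+1}{2(\kappa+1)+2\kappa^2(n-2)},$$
and let $\epsilon_S$ be the positive solution of
$$\kappa\epsilon n+(\kappa-1)\left(\sqrt{2+\kappa\epsilon n^2}-2\right)=1. \tag{2}$$
The left side is increasing in $\epsilon$. It is at most $0$ at $\epsilon=0$ and at least $1$ at $\epsilon=1/(\kappa n)$. Hence $\epsilon_S$ is unique and $0<\kappa\epsilon_Sn\le1$.

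**Theorem 3.3.** *Under Assumption 3.1, BT reward modeling is $\epsilon$-Condorcet consistent for every $\epsilon<\epsilon_C$. It is $\epsilon$-Smith consistent, and therefore $\epsilon$-pairwise majority consistent, for every $\epsilon<\epsilon_S$.*

With one label per pair, every majority is unanimous, so Theorem 3.3 contains the theorem of Xiao et al. (2025). The proof needs $w_{ij}\ge1$ only between the dominant set and its complement. Other pairs may be left unlabeled.

**Example 1.** For $n=9$ and $\kappa=2$, we have $\epsilon_C\approx4.8\%$ and $\epsilon_S\approx2.7\%$. For $n=100$ and $\kappa=2$, the values are about $0.38\%$ and $0.033\%$. For $\kappa=1$, both thresholds equal $1/n$.

### 3.2 Sharpness of the Thresholds

The next theorem shows that the growing gap in Example 1 is a property of RLHF itself.

**Theorem 3.4.** *As $n\to\infty$, uniformly over $\kappa\ge1$,*
$$\tau_C=\bigl(1+O(n^{-1/2})\bigr)\epsilon_C,\qquad \tau_S=\bigl(1+O(n^{-1/4})\bigr)\epsilon_S,\qquad \epsilon_S\le\tau_P\le\bigl(2+O(n^{-1/2})\bigr)\epsilon_S.$$
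*Moreover, up to absolute constants,*
$$\epsilon_S\asymp\frac1{\kappa\,(n+\gamma^2n^2)},$$
*and for fixed $\kappa>1$ we have $n^2\epsilon_S\to\dfrac{2\kappa^2-1}{\kappa(\kappa-1)^2}$.*

The order $n^{-2}$ has a simple source. The fitted model must reproduce the total weight of dissent between the upper and lower halves of the ranking, which can be as large as $\kappa\epsilon n^2/4$. Uneven sampling can steer a constant amount of this weight onto one pair, and that is enough to reverse the pair. The counterexamples for $\tau_C$ and $\tau_P$ use only two types of labelers, each with a transitive ranking.

## 4 Optimal Convex Losses for Preserving Majority Preferences

If labels can be pooled by pair, one can equalize the weights, or take majority votes as in the Copeland RLHF of Xiao et al. (2025). Here we keep the objective (1), which treats each comparison separately, and ask what a different loss can achieve.

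### 4.1 A Barrier for All Admissible Losses

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $n\ge5$, all $\kappa\ge1$ and every admissible loss $\ell$,*
$$\tau_C^\ell\le\frac{\kappa+1}{\kappa^2(n-2\sqrt n)},\qquad \tau_S^\ell\le\tau_P^\ell\le\frac{C}{\kappa\,n^{2\kappa/(\kappa+1)}}.$$

The bounds apply even when the loss is chosen with knowledge of $n$ and $\kappa$.

### 4.2 Heavy-Tailed RLHF

Losses whose slope decays very slowly attain these bounds. With $d_+=\max(d,0)$, define admissible losses $\ell_n$ and $\ell_*$ by
$$-\ell_n'(d)=(1+d_+)^{-1/\ln^2n},\qquad -\ell_*'(d)=\frac1{\ln(e+d_+)}.$$

**Theorem 4.2.** *Let $n\ge5$ and $\kappa\ge1$. Both losses satisfy $\tau_C^\ell\ge\dfrac{\kappa+1}{\kappa^2(n+4)}$. Furthermore,*
$$\tau_S^{\ell_n}\ge\frac{e^{-4}}{\kappa\,n^{2\kappa/(\kappa+1)}},\qquad \tau_S^{\ell_*}\ge\frac{e^{-4}}{\kappa\,n^{2\kappa/(\kappa+1)}\ln^2n}.$$

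Together, Theorems 4.1 and 4.2 give, uniformly in $\kappa$,
$$\sup_\ell\tau_C^\ell=\bigl(2+O(n^{-1/2})\bigr)\tau_C,\qquad \sup_\ell\tau_P^\ell\asymp\sup_\ell\tau_S^\ell\asymp\frac1{\kappa\,n^{2\kappa/(\kappa+1)}}.$$
For $\kappa=2$, changing the loss raises the ranking tolerance from order $n^{-2}$ to order $n^{-4/3}$, and no admissible loss does better. The single loss $\ell_*$ is optimal up to a factor $O(\ln^2n)$ for all $n$ and $\kappa$ simultaneously.

## 5 Related Work

The closest work is Xiao et al. (2025). Two boundary cases of Theorem 3.3 are classical in substance. The case $\epsilon=0$ reflects the divergence of BT estimates on data that are not strongly connected (Zermelo, 1929; Ford, 1957). For $\kappa=1$, BT fitting ranks by Borda score; see Siththaranjan et al. (2024), and Halpern et al. (2026) for the history and for product-form weights. The threshold $1/n$ then corresponds to the known supermajority guarantee of the Borda rule (Baharad and Nitzan, 2003). Our contribution concerns dissent combined with arbitrary pair weights.

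Noothigattu et al. (2020) used unequal comparison counts to refute pairwise majority consistency. Duchi et al. (2013) proved that common convex ranking losses are inconsistent even under low noise, and Cheng and Duchi (2025) studied label aggregation as a remedy. These works establish that failures exist. Our theorems locate the dissent level at which they begin, as a function of $n$ and $\kappa$.

Other work changes the reward class or the rule. Ge et al. (2024) and Hollender and Kraiczy (2026) study axiom violations for linear and polynomial rewards. Nasipuri et al. (2026) enforce the axioms through linear programming, and An et al. (2026) propose nonconvex surrogates for the Copeland and Kemeny rules.

## 6 Conclusion

The single-labeler guarantee for RLHF extends to an explicit range of dissent and sampling imbalance, and this range is essentially maximal. Uneven sampling harms rankings much more than winners, and changing the convex loss recovers only part of the tolerance.

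Several limitations remain. The leading constant of $\tau_P$ is determined only within a factor of two. Our bounds are worst-case statements about unrestricted rewards. The losses in Section 4.2 can produce very large reward gaps, and we make no claim about the cost of optimizing them.

**Broader Impacts.** The results show that the allocation of labeling effort can override a nearly unanimous preference. This is a reason to audit sampling weights as well as labels.

## A Proofs of Technical Results in Section 3

We first collect facts that hold for every admissible loss, and then prove Theorems 3.3 and 3.4.

### A.1 Existence and Flow Balance

**Lemma A.1.** *Every admissible loss has a fitting sequence. If the digraph $\{(i,j):N_{ij}>0\}$ is strongly connected, then $L$ has a minimizer.*

*Proof.* Let $R=\max_ir_i-\min_ir_i$. Each term satisfies $\ell(r_i-r_j)\ge\ell(R)$, and $\ell(R)=o(R)$ because $g$ vanishes at infinity. Thus $L(r)+\delta\|r\|_2$ has a minimizer for every $\delta>0$. At that point $\|\nabla L\|_2\le\delta$.

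Under strong connectivity, a path from a lowest reward to a highest reward contains an arc $(i,j)$ with $r_j-r_i\ge R/n$. Its loss is at least $\ell(0)+g(0)R/n$. Hence $L\to\infty$ as $R\to\infty$, and translation invariance gives a minimizer. ∎

Define the *flow* from $i$ to $j$ by
$$f_{ij}=N_{ij}\,g(r_i-r_j)-N_{ji}\,g(r_j-r_i)=-f_{ji}.$$
Since $-\partial_iL=\sum_{j\ne i}f_{ij}$, every $\phi\in[0,1]^n$ satisfies
$$\Bigl|\sum_{i<j}f_{ij}(\phi_i-\phi_j)\Bigr|\le\|\nabla L\|_1. \tag{3}$$
In particular, the net flow out of any set $S$ is zero at a minimizer and tends to zero along a fitting sequence. We call this *balance at $S$*.

For the BT loss, $g(d)=\sigma(-d)$ and
$$f_{ij}=w_{ij}\bigl(\sigma(r_j-r_i)-\mathcal P(j\succ i)\bigr). \tag{4}$$
If $r_a\ge r_b$ and $\mathcal P(b\succ a)=\epsilon$, then
$$f_{ab}\le w_{ab}\bigl(g(r_a-r_b)-\epsilon\bigr) \tag{5}$$
holds in two cases. For the BT loss it follows from (4). For an admissible loss with $g(0)=1$, it follows from $g\ge0$ and $g(r_b-r_a)\ge1$.

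### A.2 Proof of Theorem 3.3

Let $A$ be $\epsilon$-dominant with complement $B$, and put $k=|A|$ and $E=\kappa\epsilon$. Suppose some $a^*\in A$ is not ranked above some $b^*\in B$. Passing to a subsequence and translating, we obtain a fitting sequence with $r_{a^*}\le0\le r_{b^*}$.

Write $A'=A\setminus\{a^*\}$ and $B'=B\setminus\{b^*\}$, and define
$$x_a=\sigma(-r_a),\quad y_b=\sigma(r_b),\quad X=\sum_{a\in A'}x_a,\quad Y=\sum_{b\in B'}y_b. \tag{6}$$
By (4) and the inequality $\sigma(s+t)\ge\sigma(s)\sigma(t)$, all $a\in A'$ and $b\in B'$ satisfy
$$f_{a^*b^*}\ge\tfrac12-\epsilon,\qquad f_{a^*b}\ge y_b-E,\qquad f_{ab^*}\ge x_a-E,\qquad f_{ab}\ge x_ay_b-E,$$
$$f_{aa^*}\le\kappa x_a,\qquad f_{b^*b}\le\kappa y_b.$$
Pass to a further subsequence on which $X$ and $Y$ converge, and use the same letters for their limits.

**Condorcet Consistency.** If $k=1$, balance at $\{b^*\}$ gives $\kappa Y\ge\frac12-\epsilon$. Balance at $\{a^*\}$ gives $\frac12-\epsilon+Y\le\kappa\epsilon(n-2)$. Therefore
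$$(\tfrac12-\epsilon)(1+1/\kappa)\le\kappa\epsilon(n-2),$$
which is equivalent to $\epsilon\ge\epsilon_C$.

**Smith Consistency.** Assume $\epsilon<\epsilon_S$, so that $En<1$. Since $\epsilon\le E$, balance at $\{a^*\}$, $\{b^*\}$ and $A$ gives
$$\kappa X-Y\ge\tfrac12-E(n-k),\qquad \kappa Y-X\ge\tfrac12-Ek, \tag{7}$$
$$\tfrac12+X+Y+XY\le Ek(n-k). \tag{8}$$
If $\kappa=1$, adding the inequalities in (7) gives $En\ge1$, a contradiction.

If $\kappa>1$, put
$$d=k-\frac n2,\qquad Z=\frac{1-En}{2\eta},\qquad z=\frac{Ed}{\kappa+1}.$$
Combining the inequalities in (7) with coefficients $(\kappa,1)$ and $(1,\kappa)$ yields $X\ge Z+z$ and $Y\ge Z-z$. We have $Z>0$, $|z|<1$ and $z^2\le Ed^2$. Hence (8) implies
$$(1+Z)^2-Ed^2\le(1+X)(1+Y)\le\tfrac12+E\bigl(\tfrac{n^2}4-d^2\bigr).$$
Thus $2+(1-En)/\eta\le\sqrt{2+En^2}$. This says that the left side of (2) is at least $1$, contradicting $\epsilon<\epsilon_S$. ∎

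### A.3 Proof of Theorem 3.4

Theorem 3.3 gives the lower bounds on the tolerances. For the upper bounds, fix $\epsilon\in(0,1/2)$. Let $\Pi_k$ be the population in which a fraction $1-\epsilon$ holds the ranking $1\succ\dots\succ n$ and the remainder holds
$$k+1\succ\dots\succ n\succ1\succ\dots\succ k.$$
Pairs between $A=\{1,\dots,k\}$ and its complement $B$, called *cross pairs*, have dissent exactly $\epsilon$. All other pairs are unanimous. Lemma A.1 gives a minimizer $r$ for any positive weights. In each construction we assume that the axiom holds at level $\epsilon$, so that $r$ places $A$ strictly above $B$, and we deduce a bound on $\epsilon$.

**Condorcet Consistency.** We prove a statement that also serves in Appendix B.

**Lemma A.2.** *Let $n\ge5$. For the BT loss, and for every admissible loss with $g(0)=1$,*
$$\tau_C^\ell\le g(0)\,\frac{\kappa+1}{\kappa^2(n-2\sqrt n)}.$$

*Proof.* Use $\Pi_1$ and put $s=\lceil\sqrt n\rceil$. Set $w_{1j}=1$ for $2\le j\le s$, and give all other pairs weight $\kappa$. Let $x_j=g(r_1-r_j)$. Since $r_1$ is largest, $f_{ij}\ge\kappa x_j$ for $2\le i<j$.

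Balance at $\{2\}$ gives $\kappa\sum_{j\ge3}x_j\le f_{12}\le g(0)$. Put $J=-\sum_{j>s}f_{1j}$ and $X'=\sum_{j>s}x_j$. Balance at $\{1\}$ gives
$$J=\sum_{j=2}^sf_{1j}\le g(0)(1+1/\kappa).$$
By (5), $J\ge\kappa\epsilon(n-s)-\kappa X'$. Balance at $\{1,\dots,s\}$ gives $J\ge\kappa(s-1)X'$. Eliminating $X'$,
$$J\ge\kappa\epsilon(n-s)(1-1/s)\ge\kappa\epsilon(n-2\sqrt n).$$
The two bounds on $J$ prove the lemma. ∎

For the BT loss $g(0)=1/2$, while $\epsilon_C\ge(\kappa+1)/(2\kappa^2n)$. This proves the estimate for $\tau_C$.

**A Common Construction for Rankings.** Use $\Pi_k$ with $k=\lfloor n/2\rfloor$, and put $a^*=k$ and $b^*=k+1$. Give weight $\kappa$ to pairs within $A$ or within $B$. Give weight $1$ to cross pairs that contain $a^*$ or $b^*$. The weights on $A'\times B'$ are chosen below.

Translate so that $r_a>0>r_b$ for all $a\in A$ and $b\in B$, and use the notation (6). For $a\in A'$ and $b\in B'$, (4) now gives
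$$f_{a^*b^*}\le\tfrac12-\epsilon,\quad f_{a^*b}\le y_b-\epsilon,\quad f_{ab^*}\le x_a-\epsilon,\quad f_{aa^*}\ge\kappa x_a,\quad f_{b^*b}\ge\kappa y_b.$$
Balance at $\{a^*\}$ and $\{b^*\}$ yields $\kappa X\le\frac12+Y-\epsilon(n-k)$ and $\kappa Y\le\frac12+X-\epsilon k$. Hence
$$\eta(X+Y)\le1-\epsilon n. \tag{9}$$
In particular $\epsilon\le1/n$, which settles $\kappa=1$.

From now on, assume $\kappa>1$ and $\epsilon\ge\epsilon_S$. Define
$$Z=\frac{1-\kappa\epsilon_Sn}{2\eta},\qquad W=\frac{1-\epsilon_Sn}{2\eta}=Z+\frac{\epsilon_Sn}2,\qquad Q(t)=\tfrac12+2t+t^2.$$
Then $\eta W\le1/2$, and (9) gives $X+Y\le2W$ and $XY\le W^2$.

Equation (2) says that $Q(Z)=\kappa\epsilon_Sn^2/4$, which is at most $n/4$. Also,
$$\epsilon_Sn\le\sqrt{\kappa\epsilon_Sn}=2\sqrt{Q(Z)/n}\le2(1+Z)/\sqrt n.$$
Thus $1+W\le(1+n^{-1/2})(1+Z)$. Since $Q(t)=(1+t)^2-\frac12$ and $(1+Z)^2\le2Q(Z)$, we obtain
$$Q(W)\le(1+6n^{-1/2})\,\frac{\kappa\epsilon_Sn^2}4,\qquad W=O(\sqrt n). \tag{10}$$

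Finally, balance at $A$ gives
$$\epsilon\sum_{A'\times B'}w_{ab}\le\tfrac12+2W+\sum_{A'\times B'}w_{ab}\,\frac{x_ay_b}{x_ay_b+(1-x_a)(1-y_b)}, \tag{11}$$
where the fraction equals $\sigma(r_b-r_a)$.

**Pairwise Majority Consistency.** Give $A'\times B'$ weight $\kappa$. Since $x_a,y_b\le1/2$, the denominators in (11) are at least $1/2$. Therefore
$$\kappa\epsilon(k-1)(n-k-1)\le\tfrac12+2W+2\kappa W^2\le\tfrac12+3W+2W^2\le2Q(W).$$
By (10), $\epsilon\le(2+O(n^{-1/2}))\epsilon_S$.

**Smith Consistency.** Let $s=\lceil n^{3/4}\rceil$. Let $A_1$ be the last $s$ elements of $A'$ and $B_1$ the first $s$ elements of $B'$. Put $A_2=A'\setminus A_1$ and $B_2=B'\setminus B_1$. For large $n$, all four groups have at least $s$ elements.

Give $A_2\times B_2$ weight $\kappa$ and every other cross pair weight $1$. Modify $\Pi_k$ by shuffling each group uniformly, so that pairs within a group are split evenly. This does not affect (9)–(11). By strict convexity the minimizer is unique up to translation, so by symmetry it is constant on each group.

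It follows that $x_a,y_b\le2W/s=O(n^{-1/4})$ on $A'$ and $B'$. The denominators in (11) are therefore $1-O(n^{-1/4})$.

Let $\rho_1,\rho_2>0$ be the rewards on $A_1$ and $A_2$. Flows from $A_2$ to $a^*$ are nonnegative, and each flow from $A_2$ to $B$ is at least $-\kappa\epsilon$. Balance at $A_2$ thus gives $\sigma(\rho_1-\rho_2)\le\epsilon n/s\le1/s$. Consequently,
$$\sigma(-\rho_2)\le e^{-\rho_2}\le\frac{e^{-\rho_1}}{s-1}\le\frac{2\sigma(-\rho_1)}{s-1}\le\frac{2X}{s(s-1)}.$$
Hence $X_2:=\sum_{A_2}x_a=O(n^{-1/2})X$. The symmetric argument gives $Y_2:=\sum_{B_2}y_b=O(n^{-1/2})Y$. Using $\eta W\le1/2$,
$$\sum_{A'\times B'}w_{ab}x_ay_b=XY+\eta X_2Y_2\le W^2+O(W/n).$$
Now (11) gives $\kappa\epsilon|A_2||B_2|\le(1+O(n^{-1/4}))Q(W)$. Since $|A_2||B_2|=(1-O(n^{-1/4}))n^2/4$, (10) yields $\epsilon\le(1+O(n^{-1/4}))\epsilon_S$.

**The Order of $\epsilon_S$.** The case $\kappa=1$ is immediate. Otherwise put $E=\kappa\epsilon_S\le1/n$. We have $En^2=2+8Z+4Z^2$ and $1/\gamma=1+2/\eta$.

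Since $Z\le1/(2\eta)$, it follows that $En^2\le2/\gamma^2$. If $E\le1/(2n)$, then $Z\ge1/(4\eta)$ and so $En^2\ge1/(16\gamma^2)$. Hence $E\asymp\min\{n^{-1},(\gamma n)^{-2}\}$.

For fixed $\kappa>1$, this gives $En\to0$. Then $Z\to1/(2\eta)$ and $En^2\to(2\kappa^2-1)/\eta^2$. ∎

## B Proofs of Technical Results in Section 4

Note that $2\kappa/(\kappa+1)=1+\gamma$ and $2/(\kappa+1)=1-\gamma$.

### B.1 Proof of Theorem 4.1

Rescale the loss so that $g(0)=1$. The Condorcet bound is Lemma A.2.

**The Construction.** Use $\Pi_k$ with $k=\lfloor n/2\rfloor$, and put $m=\lfloor n/4\rfloor$. Then $m\ge n/7$ and $m\le k-m\le2m$. Index the responses outward from the middle by $a_i=k+1-i$ and $b_j=k+j$. Give the pair $(a_i,b_j)$ weight $1$ if $\min(i,j)\le m$. Give all other pairs weight $\kappa$.

Assume $\epsilon$-pairwise majority consistency. Then a minimizer can be translated so that $r_{a_i}>0>r_{b_j}$ for all $i,j$. Put $x_i=g(r_{a_i})$ and $y_j=g(-r_{b_j})$, with value zero for indices out of range. These numbers lie in $[0,1]$. For $t>i$, monotonicity of $g$ gives
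$$f_{a_ta_i}\ge\kappa x_t,\qquad f_{b_ib_t}\ge\kappa y_t.$$
For cross pairs, (5) gives
$$f_{a_ib_j}\le w_{a_ib_j}\bigl(\min(x_i,y_j)-\epsilon\bigr).$$

**A Recursion across Scales.** For $1\le s\le m$, define
$$P_s=\sum_{t\le s}t(x_t+y_t),\qquad T_s=\sum_{t>s}(x_t+y_t),\qquad D_s=\eta T_s+\epsilon n.$$
Bounding each minimum by the term with the larger index gives $\sum_{i,j\le s}\min(x_i,y_j)\le P_s$. Balance at $\{a_1,\dots,a_s\}$ therefore implies
$$\kappa s\sum_{t>s}x_t\le P_s+s\sum_{t>s}y_t-\epsilon s(n-k).$$
Adding the corresponding inequality for $\{b_1,\dots,b_s\}$, we obtain
$$sD_s\le2P_s. \tag{12}$$

Let $V_s=P_s+sT_s$ and $U_s=\eta V_s+\epsilon ns=\eta P_s+sD_s$. By (12), $U_s\ge\frac{\kappa+1}2sD_s$ and $U_1\le(\kappa+1)P_1\le2(\kappa+1)$. Since $V_{s+1}-V_s=T_s$, for $s<m$ we have
$$U_{s+1}=U_s+D_s\le\Bigl(1+\frac{1-\gamma}s\Bigr)U_s.$$
Iterating gives
$$U_m\le2e(\kappa+1)\,m^{1-\gamma}. \tag{13}$$

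**The Bound on $\epsilon$.** If $\kappa\le2$, then $\epsilon nm\le U_m\le6e\,m^{1-\gamma}$, which proves the claim.

If $\kappa\ge2$, then (13) gives $V_m\le U_m/\eta\le6e\,m^{1-\gamma}$, and (12) gives $\kappa mT_m\le2mD_m\le4V_m$. The sum of $w_{a_ib_j}\min(x_i,y_j)$ over cross pairs of weight $1$ is at most $P_m+mT_m=V_m$. Over cross pairs of weight $\kappa$, it is at most $\kappa(k-m)T_m\le8V_m$. There are at least $m^2$ pairs of the second kind, so balance at $A$ gives
$$\kappa\epsilon m^2\le9V_m\le54e\,m^{1-\gamma}.$$
In both cases $\epsilon\le C\kappa^{-1}n^{-1-\gamma}$. ∎

### B.2 Proof of Theorem 4.2

For both losses, $g\le1$ everywhere and $g=1$ on $(-\infty,0]$.

**Condorcet Consistency.** Let $\{c\}$ be $\epsilon$-dominant, and suppose that $r_b\ge r_c$ along a fitting sequence for some $b\ne c$. Put $Y=\sum_{j\ne b,c}g(r_b-r_j)$. We have $f_{cb}\ge1-2\epsilon$, so balance at $\{b\}$ gives $\kappa Y\ge1-2\epsilon-o(1)$.

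For $j\ne b,c$, we also have $f_{cj}\ge(1-\epsilon)g(r_b-r_j)-\kappa\epsilon$. Balance at $\{c\}$ then gives
$$\kappa\epsilon(n-2)\ge(1-2\epsilon)\Bigl(1+\frac{1-\epsilon}\kappa\Bigr)\ge1+\frac1\kappa-6\kappa\epsilon.$$
Hence $\epsilon\ge(\kappa+1)/(\kappa^2(n+4))$.

**Smith Consistency.** Both bounds follow from one lemma.

**Lemma B.1.** *Let $n\ge5$, and let $\ell$ be admissible with $g\le1$. Suppose that for some $d_0\ge0$ we have $g(nd)\ge e^{-1/\ln n}g(d)$ for all $d\ge d_0$. Then*
$$\tau_S^\ell\ge e^{-4}g(d_0)\,\kappa^{-1}n^{-1-\gamma}.$$

For $\ell_n$, the hypothesis holds with $d_0=0$, because $1+nd\le n(1+d)$. For $\ell_*$, take $d_0=e^{\ln^2n}-e$, so that $g(d_0)=1/\ln^2n$. The hypothesis then holds because $\ln(e+nd)\le(1+1/\ln n)\ln(e+d)$ for $d\ge d_0$.

*Proof of Lemma B.1.* Fix $\epsilon$ below the stated bound; in particular $\epsilon\le1/n$. Let $A$ be $\epsilon$-dominant with complement $B$. Take any $r$ with $r_{a^*}\le r_{b^*}$ for some $a^*\in A$ and $b^*\in B$. It suffices to bound $\|\nabla L(r)\|_1$ below by a positive constant independent of $r$. We do this by constructing a vector $\phi$ for (3).

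Translate so that $r_{a^*}\le0\le r_{b^*}$, and set
$$\lambda=(1-\epsilon)e^{-1/\ln n},\qquad K=\kappa/\lambda\ge1.$$

*Step 1: Levels.* Put $\bar r_a=\max(r_a,0)$ on $A$ and $\bar r_b=\min(r_b,0)$ on $B$. These points include $0$. Call an interval between consecutive distinct points a *gap*. The *level* $\delta_i$ is the maximum of $d_0$ and the lengths of the gaps between $0$ and $\bar r_i$. Apart from the truncation at $d_0$, this is the familiar single-linkage distance from $0$.

For a cross pair, $r_a-r_b\le\bar r_a-\bar r_b\le n\max(\delta_a,\delta_b)$. Since $N_{ab}\ge1-\epsilon$, $N_{ba}\le\kappa\epsilon$ and $g\le1$,
$$f_{ab}+\kappa\epsilon\ge\lambda\,g\bigl(\max(\delta_a,\delta_b)\bigr). \tag{14}$$

Suppose $a,a'\in A$ and $\delta_a>\delta_{a'}$. Then a gap of length $\delta_a$ lies in $[\bar r_{a'},\bar r_a]$. As $r_a=\bar r_a$ and $r_{a'}\le\bar r_{a'}$, we get $r_a-r_{a'}\ge\delta_a$. The same reasoning applies in $B$. Thus
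$$f_{aa'}\le\kappa g(\delta_a)\ \text{ if }\delta_a>\delta_{a'},\qquad f_{b'b}\le\kappa g(\delta_b)\ \text{ if }\delta_b>\delta_{b'}. \tag{15}$$

*Step 2: The vector $\phi$.* A *block* consists of all responses on one side that share a level. Let $A_0\ni a^*$ and $B_0\ni b^*$ be the blocks of level $d_0$. Set $\phi=1$ on $A_0$ and $\phi=0$ on $B_0$. Process the other blocks in nondecreasing order of level, one response at a time, finishing each block before starting the next.

Suppose that $p$ responses of $A$ and $q$ responses of $B$ have been assigned values, with sums $S_A$ and $S_B$. Define
$$u^+=\frac{KS_A+S_B}{Kp+q},\qquad u^-=\frac{S_A+KS_B}{p+Kq}.$$
Assign $u^+$ to the next response if it lies in $A$, and $u^-$ otherwise. These numbers are expectiles of the assigned values in the sense of Newey and Powell (1987).

Adding a response of $A$ leaves $u^+$ unchanged and replaces $u^-$ by a weighted average of $u^-$ and $u^+$. The symmetric statement holds for $B$. By induction, the assigned values always satisfy
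$$0\le\phi_b\le u^-\le u^+\le\phi_a\le1\qquad(a\in A,\ b\in B). \tag{16}$$
Moreover, $\phi$ is constant on each block.

*Step 3: Cancellation.* Let $H=\sum_{a\in A,\,b\in B}(\phi_a-\phi_b)$ and $H_0=|A_0||B_0|$. In the sum in (3), replace $f_{ab}$ by $f_{ab}+\kappa\epsilon$ on every cross pair. This increases the sum by $\kappa\epsilon H$.

In the modified sum, pairs within a block contribute zero. By (14), the pairs in $A_0\times B_0$ contribute at least $\lambda g(d_0)H_0$.

Charge every remaining pair to its later endpoint. By (14)–(16), the pairs charged to a response $a\in A$ contribute at least
$$\lambda g(\delta_a)(qu^+-S_B)-\kappa g(\delta_a)(S_A-pu^+)=0,$$
where all quantities are taken just before $a$ is added. Earlier members of the same block do not affect this bound, because their value is $u^+$. Likewise, the pairs charged to $b\in B$ contribute at least
$$\lambda g(\delta_b)(S_A-pu^-)-\kappa g(\delta_b)(qu^--S_B)=0.$$
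We conclude that
$$\|\nabla L(r)\|_1\ge\lambda g(d_0)H_0-\kappa\epsilon H. \tag{17}$$

*Step 4: The size of $H$.* During the construction, $h=qS_A-pS_B$ starts at $H_0$ and ends at $H$.

Adding a response of $A$ increases $h$ by $qu^+-S_B=Kh/(Kp+q)$. This leaves the ratio $h/(Kp+q)$ unchanged.

Adding a response of $B$ increases $h$ by $Kh/(p+Kq)$. This multiplies the same ratio by
$$\frac{1+\frac K{p+Kq}}{1+\frac1{Kp+q}}\le1+\frac K{p+Kq}-\frac1{Kp+q}=1+\frac{(K^2-1)p}{(p+Kq)(Kp+q)}\le1+\frac{\gamma_K}q,$$
where $\gamma_K=(K-1)/(K+1)$. The last step uses $(p+Kq)(Kp+q)\ge(K+1)^2pq$. Therefore
$$\frac H{H_0}\le\frac{K|A|+|B|}{K+1}\prod_{q=1}^{n-1}\Bigl(1+\frac{\gamma_K}q\Bigr)\le e\,n^{1+\gamma_K}.$$

Since $\epsilon\le1/n$, we have $\ln(1/\lambda)\le\frac1{n-1}+\frac1{\ln n}\le\frac2{\ln n}$. In particular $\lambda\ge e^{-2}$. Also $\gamma_K=\tanh(\frac12\ln K)$ and $\tanh$ is $1$-Lipschitz, so $\gamma_K\le\gamma+1/\ln n$. It follows that $H\le e^2n^{1+\gamma}H_0$.

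Substituting into (17),
$$\|\nabla L(r)\|_1\ge H_0\bigl(e^{-2}g(d_0)-e^2\kappa\epsilon n^{1+\gamma}\bigr).$$
The bracket is positive and independent of $r$, and $H_0\ge1$. Hence every fitting sequence eventually places all of $A$ strictly above all of $B$. This proves Lemma B.1 and completes the proof of Theorem 4.2. ∎
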